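# On Active Learning of Record Matching Packages with Small Certificates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many precision evaluations are needed to find a conjunction of $d$ similarity thresholds, at granularity $k$, that maximizes recall subject to a precision constraint. We assume that precision is monotone, that an oracle compares it with the target, and that recall is free. The algorithm of Arasu, Götz and Kaushik makes $O(Td\log k+F)$ oracle calls, where $T$ and $F$ count the minimal feasible and maximal infeasible conjunctions.

We give a bound in terms of the size $C$ of the smallest certificate of optimality. This quantity is at most $\max\{1,F\}$, and it can equal 1 when $T$ and $F$ are both of order $k^{d-1}$. On every instance with distinct recalls, any zero-error algorithm needs $C$ calls. Our deterministic algorithm makes $O(C\log k)$ calls for $d\le3$ and $O(C\log^{d-3}(2C)\log k)$ calls for each fixed $d\ge4$. For arbitrary $d$ it makes $O(Td\log k+\min\{F,\,Cd\log k\})$ calls. In every dimension, its worst-case ratio to $C$ is within a factor $O((d\log k)^6)$ of the best possible for a zero-error algorithm. Its running time is polynomial in the number $(k+1)^d$ of conjunctions.

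**Categories and Subject Descriptors:** H.2 [Database Management]: Systems

**General Terms:** Algorithms, Theory

**Keywords:** Record Matching, Active Learning, Query Complexity, Certificates

## 1. INTRODUCTION

Record matching asks which pairs of records in two tables describe the same entity. A simple matching rule, or *package*, accepts a pair when each of $d$ similarity scores reaches a threshold. Arasu, Götz and Kaushik [2] studied how to choose these thresholds, each a multiple of $1/k$, to maximize recall subject to precision at least $\tau$. Recall in their sense is the number of accepted pairs, which can be computed from the tables. Precision requires human labels, so precision evaluations are the cost to minimize.

Their main guarantee assumes that raising thresholds never lowers precision. Their algorithm AlgP then finds the best package with
$$O(T\,d\log k+F) \tag{1}$$
evaluations [2, Lemma 1]. Here $T$ is the number of minimal packages that meet the constraint and $F$ is the number of maximal packages that violate it. They also state a worst-case lower bound of $\Omega(T+F)$.

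AlgP lists the whole boundary, including parts whose recall is too low to matter. A second algorithm in [2], AlgPR, avoids some of this work in practice but has no better proven bound. We know of no published improvement of (1) for this problem.

**Certificates:** To prove that a package is best, it suffices to rule out the packages of higher recall. One failed evaluation rules out every package with lower thresholds. Let $C$ be the least number of failed evaluations that together rule out all better packages. When recalls are distinct, even an algorithm designed for the instance at hand needs $C$ evaluations, provided it remains correct on other instances. The difficulty is that the algorithm knows neither the best package nor the evaluations that certify it.

**Results:** Under monotone precision and an exact comparison oracle, our algorithm AlgC meets all of the following bounds at once (Theorem 2).

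| Dimension | Precision evaluations |
|---|---|
| $d\le 3$ | $O(C\log k)$ |
| fixed $d\ge4$ | $O(C\log^{d-3}(2C)\log k)$ |
| any $d\ge4$ | $C\cdot2^{O(\sqrt{d\log(2C)}\,\log d)}\log k$ |
| any $d$ | $O(Td\log k+\min\{F,\,Cd\log k\})$ |

The last line is never worse than (1). The first three do not involve $T$ or $F$. For fixed $d\ge2$, they reduce the cost on some instances from order $k^{d-1}$ to $O(\log k)$.

We also prove lower bounds for zero-error algorithms, deterministic or randomized.

- For $d=2,3$, instances with $C\le c$ can require $\Omega(c\log k)$ evaluations when $3\le c\le\sqrt k$. This matches the first line.
- For all $d$ and $k$, no algorithm improves the worst-case ratio of AlgC to $C$ by more than a factor $O((d\log k)^6)$.
- For fixed $d\ge4$, a ratio of $(\log k)^{\lfloor d/2\rfloor-1-o(1)}$ is unavoidable.
- As $d$ grows, instances with $C=O(d)$ can require $2^{\Omega(\sqrt d)}$ evaluations.

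**Efficiency considerations:** Our improvement concerns precision evaluations only. AlgC reads the recall of all $(k+1)^d$ packages and takes time polynomial in that number. AlgP evaluates recall only $O(T)$ times.

**Roadmap:** Section 2 defines the problem and its certificates. Section 3 establishes the geometric property that our algorithm uses, and Section 4 gives the algorithm. Section 5 treats precision estimated from labels. Section 6 proves the lower bounds, and Section 7 discusses related work.

## 2. PRELIMINARIES

### Similarity Space

We identify a package with its vector of thresholds, scaled to a point of $G=\{0,\dots,k\}^d$. Let $n=(k+1)^d$. We assume $k\ge2$, so $\log n=\Theta(d\log k)$. The symbol $\log$ denotes the binary logarithm.

Write $p\preceq q$ if $p_i\le q_i$ for all $i$. Let ${\downarrow}x$ and ${\uparrow}x$ be the sets of points below and above $x$, each including $x$. For a set $S$, let ${\downarrow}S=\bigcup_{x\in S}{\downarrow}x$. We say that $x$ *covers* the points of ${\downarrow}x$.

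A point is *precise* if $Prec(p)\ge\tau$, and *imprecise* otherwise. A package that accepts no pairs has precision 1 by convention. Our monotonicity assumption is the one that AlgP uses: every point above a precise point is precise. As in [2], $MinTrue$ and $MaxFalse$ are the sets of minimal precise and maximal imprecise points. Their sizes are $T$ and $F$.

### Basic Problem Formulation

List the points as $p^1,\dots,p^n$ in non-increasing order of recall. Break ties by a fixed rule that puts $p$ before $q$ whenever $p\prec q$. The algorithm knows this list, and an oracle call tells it whether a chosen point is precise.

We assume that some point is precise, which one call at $(k,\dots,k)$ can check. The goal is to return the first precise point $p^*$. This point has maximum recall among precise points, and it is the only such point if recalls are distinct. A *zero-error* algorithm may be randomized, but it returns $p^*$ on every instance.

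### Certificates

*Definition 1.* A *certificate* is a set of imprecise points that covers every point listed before $p^*$. We let $C$ be the minimum size of a certificate, or 1 if that size is 0.

Since $MaxFalse$ is a certificate, $C\le\max\{1,F\}$.

*Example 1.* Let $d\ge2$, and let $p$ be precise exactly when $\sum_ip_i\ge k$. Suppose the list begins with the points $(j,0,\dots,0)$ for $0\le j\le k$. Then $p^*=(k,0,\dots,0)$, and the single point $(k-1,0,\dots,0)$ is a certificate. So $C=1$, while $T=\binom{k+d-1}{d-1}$ and $F=\binom{k+d-2}{d-1}$. □

LEMMA 1. *In every run of a zero-error algorithm, the calls with imprecise answers form a certificate. Hence the algorithm makes at least $C$ calls.*

*Proof.* Suppose that these calls do not cover some $w$ listed before $p^*$. Make all of ${\uparrow}w$ precise. The new instance is monotone and agrees with every answer in the run, but $p^*$ is not its first precise point. This is a contradiction. At least one call is always needed, because the list alone does not determine $p^*$. □

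The *competitive ratio* of an algorithm, for given $d$ and $k$, is the maximum over instances of its expected number of calls divided by $C$.

## 3. EXISTENCE OF BALANCED QUERIES

An imprecise answer at $x$ eliminates ${\downarrow}x$ as solutions. A precise answer eliminates ${\uparrow}x$ as members of a certificate. We will keep a distribution $\mu$ on points that remain to be covered and a distribution $\nu$ on possible certificate members. We then look for a call that is useful under both answers.

*Definition 2.* For nonnegative measures $\mu,\nu$ on $G$, with total masses $|\mu|,|\nu|$, let
$$E(\mu,\nu)=\sum_{w\preceq m}\mu(w)\nu(m),\qquad B(\mu,\nu)=\max_x\min\{\mu({\downarrow}x),\nu({\uparrow}x)\}.$$
For $c\ge2$, let $\rho(c)$ be the supremum of $E/B$ over pairs of probability distributions with $E\ge1/c$.

The function $\rho$ depends on $d$ and $k$. It is non-decreasing and at least 1. The following bounds hold for every $k$.

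THEOREM 1. *Let $c\ge2$.*

*(a) If $d\le3$, then $\rho(c)\le9$.*

*(b) If $d\ge4$, then $\rho(c)\le12\left(58+\frac{6\log c}{d-3}\right)^{d-3}$.*

*(c) If $d\ge4$, then $\rho(c)\le2^{O(\sqrt{d\log c}\,\log d)}$.*

Parts (a) and (b) are weighted forms of incidence bounds of Chan and Har-Peled [7] and of Chalermsook, Orgo and Zarsav [6]. The proof of (a) below follows the argument of [6]. On the Boolean cube, (c) follows, without the factor $\log d$, from a theorem of Hunter, Milojević, Sudakov and Tomon [17]. We give a different argument that is independent of $k$.

Let $R(\mu,\nu)=\max_x\mu({\downarrow}x)\nu({\uparrow}x)$. We use two observations. First, restricting the measures does not increase $B$ or $R$. Second, suppose $\mu$ is supported on $w_d\le\theta$ and $\nu$ on $m_d\ge\theta$. Deleting the last coordinate then preserves $E$ and does not increase $B$ or $R$.

### Few Dimensions

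LEMMA 2. *If $d\le3$ and $B(\mu,\nu)\le\beta$, then $E(\mu,\nu)\le3\beta|\mu|+6\beta|\nu|$.*

*Proof.* Pad with constant coordinates so that $d=3$. For $w\preceq m$, let $x^i(w,m)$ be $w$ with its $i$th coordinate raised to $m_i$. Call the pair *$i$-heavy* if $\mu({\downarrow}x^i(w,m))>\beta$.

Fix $w$ and $i$. Among the $m$ that form $i$-heavy pairs with $w$, choose one with least $m_i$, and put $x=x^i(w,m)$. All these $m$ lie above $x$. Since $\mu({\downarrow}x)>\beta$, we have $\nu({\uparrow}x)\le\beta$. So heavy pairs contribute at most $3\beta|\mu|$ to $E$.

Now fix $m$, and let $X$ be the set of $w\preceq m$ for which $(w,m)$ is not heavy for any $i$. Of any two points of $X$, one is at most the other in at least two coordinates. If $w'$ is at most $w$ in two coordinates, then $w'\preceq x^i(w,m)$ for the remaining coordinate $i$. Therefore
$$\mu(X)^2\le2\sum_{w\in X}\mu(w)\sum_{i=1}^3\mu({\downarrow}x^i(w,m))\le6\beta\mu(X).$$
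So the remaining pairs contribute at most $6\beta|\nu|$. □

This proves Theorem 1(a).

*Proof of Theorem 1(b).* Put $a=d-3$ and $s=|\mu|+|\nu|$. We claim that for all integers $a,\ell\ge0$,
$$B\le\beta\ \text{ and }\ s\le2^\ell\beta\quad\Longrightarrow\quad E\le6\beta s\binom{a+\ell}{a}. \tag{2}$$
For $a=0$ this follows from Lemma 2. For $\ell=0$ it follows from $E\le s^2$.

Otherwise, let $\theta$ be a median of the last coordinate under $\mu+\nu$. A pair $w\preceq m$ has both last coordinates below $\theta$, or both above $\theta$, or $w_d\le\theta\le m_d$. The first two groups each involve mass at most $s/2$, so (2) applies to them with $\ell-1$. For the third group we delete the last coordinate and apply (2) with $a-1$. Pascal's identity completes the induction.

Now take probability distributions with $E\ge1/c$, and put $\ell=\lceil\log(2/B)\rceil$. By (2), $E/B\le12\binom{a+\ell}{a}$. The inequality $\binom{a+\ell}{a}z^\ell\le(1-z)^{-a-1}$ at $z=2^{-1/2}$ gives $\binom{a+\ell}{a}\le4^{a+1}2^{\ell/2}$. Hence
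$$2^\ell\le4/B\le4c\,E/B\le192\,c\,4^a2^{\ell/2},$$
and so $\ell\le2\log c+4a+16$. Substituting this into $\binom{a+\ell}{a}\le(\mathrm e(1+\ell/a))^a$ proves (b). □

### Many Dimensions

Fix $0<\alpha\le1/4$. Put $q=1-\alpha$, $\eta=\alpha\ln(1/\alpha)$ and $\kappa=1+68\eta^2$.

LEMMA 3. *Let $\mu,\nu$ be measures on a finite chain. The set $\{(w,m):w\le m\}$ can be partitioned into products $X\times Y$ with $\max X\le\min Y$ such that*
$$\sum(\mu(X)\nu(Y))^q\le\kappa\,(|\mu||\nu|)^q.$$

*Proof.* We use induction on the length of the chain. The claim is trivial if either measure is zero, so normalize both to mass 1.

Let $\theta$ be least with $\mu(>\theta)\le\nu(\le\theta)$. Put $u=\mu(>\theta)$, $v=\nu(<\theta)$ and $\delta=\max\{u,v\}$. The choice of $\theta$ gives $\nu(\le\theta)\ge\delta$ and $\mu(\ge\theta)\ge\delta$.

Take $\{w\le\theta\}\times\{m\ge\theta\}$ as one product, and apply induction to the chains above and below $\theta$. The sum is then at most $A_0^q+\kappa(A_1^q+A_2^q)$, where
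$$A_0=(1-u)(1-v),\qquad A_1=u(1-\delta),\qquad A_2=v(1-\delta).$$
These numbers satisfy $A_0+A_1+A_2=1-\delta^2$, $\ 1-A_0\le2\delta$, and $A_1,A_2\le\min\{\delta,1/4\}$. In particular, $A_1^q+A_2^q\le3/4$.

By concavity, $A^q\le\alpha t^q+qt^{-\alpha}A$ for every $t>0$. Taking $t=1$ gives $A_0^q\le A_0+2\alpha\delta$. Taking $t=\alpha^2$, for which $t^{-\alpha}\le\min\{2,1+3\eta\}$, gives $A_i^q\le A_i+3\eta\delta+2\alpha^3$ for $i=1,2$. Since $\alpha\le\eta$ and $4\alpha^3\le\eta^2$,
$$A_0^q+A_1^q+A_2^q\le1-\delta^2+8\eta\delta+\eta^2\le1+17\eta^2.$$
Thus the sum is at most $1+17\eta^2+\tfrac34\cdot68\eta^2=\kappa$. □

*Proof of Theorem 1(c).* We claim that $E\le\kappa^dR^\alpha(|\mu||\nu|)^q$. In dimension 0 this holds because $E=R=|\mu||\nu|$. In higher dimension, apply Lemma 3 to the last coordinate, delete that coordinate in each product, and use induction.

For probability distributions we have $B\ge R$. So $E\ge1/c$ implies
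$$\ln(E/B)\le\ln(1/R)\le\frac{\ln c}{\alpha}+68\,d\,\alpha\ln^2(1/\alpha).$$
If $\ln c\le d$, choose $\alpha=\sqrt{(\ln c)/d}\,/\,(4\ln(3d))$. The right side is then $O(\sqrt{d\log c}\,\log d)$. If $\ln c>d$, part (b) already gives $\log\rho(c)=O(\sqrt{d\log c})$. □

## 4. ALGORITHMS

If the position of $p^*$ were known, we could reweight possible certificate members until they cover the earlier points, in the manner of [5, 9, 18]. A binary search over that position would multiply the cost by $\log n$. We avoid this factor by keeping weights for every position and choosing calls that make progress on many positions together.

### 4.1 Searching All Prefixes Together

The procedure SEARCH keeps a set $Lo$ of points known to be imprecise and a set $Hi$ of points known to be precise. It runs in *phases*, with guesses $c=1,2,4,\dots$ for $C$. For each $j\in\{1,\dots,n\}$, it keeps a weight function $\omega_j$ on $G$ and the set
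$$U_j=\{p^1,\dots,p^j\}\setminus Lo.$$

An index $j$ is *active* if $|\omega_j|\ge1$ and $U_j\ne\emptyset$. Let $\Phi_j=|\omega_j|\,|U_j|$ for active $j$, and $\Phi_j=0$ otherwise. Put $\Phi=\sum_j\Phi_j$.

To choose a call, take a weighted median $j_0$, so that $\sum_{j\le j_0}\Phi_j$ and $\sum_{j\ge j_0}\Phi_j$ are both at least $\Phi/2$. Define probability distributions
$$\mu\ \propto\sum_{j\le j_0}\Phi_j\cdot\mathrm{Unif}(U_j),\qquad \nu\ \propto\sum_{j\ge j_0}\Phi_j\cdot\frac{\omega_j}{|\omega_j|}, \tag{3}$$
where the sums run over active indices. We use two rules for choosing the call $x$.

- The *balanced rule* maximizes $\min\{\mu({\downarrow}x),\nu({\uparrow}x)\}$.
- The *greedy rule* maximizes $\mu({\downarrow}x)$ over the maximal points of $G\setminus Hi$. If $x$ turns out to be precise, the rule lowers it to a $MinTrue$ point by one binary search per coordinate, as in [2].

**Algorithm 1** SEARCH(rule)

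```
 1: Lo ← ∅;  Hi ← ∅
 2: for c = 1, 2, 4, ... do
 3:    for every j, set ω_j to 0 on Hi and to 1 elsewhere
 4:    loop
 5:       while some active j and w ∈ U_j have ω_j(↑w) < |ω_j|/(4c) do
 6:          double ω_j on ↑w, then multiply all of ω_j by 1 − 1/(2c)
 7:       if no index is active then exit the loop
 8:       form μ and ν by (3), choose x by the rule, and call the oracle on x
 9:       if x is imprecise then Lo ← Lo ∪ ↓x
10:       else
11:          under the greedy rule, replace x by a MinTrue point below x
12:          Hi ← Hi ∪ ↑x;  set every ω_j to 0 on ↑x
13:    call the oracle on the first listed point p ∉ Lo
14:    if p is precise then return p
```

The algorithm AlgC runs two separate copies of SEARCH, one with each rule. It alternates their oracle calls and stops when either copy returns.

### 4.2 Analysis of AlgC

LEMMA 4. *Within a phase, $\Phi$ starts at most $n^3$, never increases, and is at least 1 while any index is active. At line 8, $E(\mu,\nu)\ge1/(4c)$. An imprecise answer multiplies $\Phi$ by at most $1-\mu({\downarrow}x)/2$, and a precise answer multiplies it by at most $1-\nu({\uparrow}x)/2$.*

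*Proof.* Line 6 multiplies $|\omega_j|$ by at most
$$\left(1+\tfrac1{4c}\right)\left(1-\tfrac1{2c}\right)\le1-\tfrac1{4c}.$$
So the loop at line 5 terminates. Neither $|\omega_j|$ nor $|U_j|$ increases within a phase, and both start at most $n$. This gives the first statement.

Take active indices $j\le j_0\le j'$ and a point $w\in U_j$. Then $w\in U_{j'}$, so $\omega_{j'}({\uparrow}w)\ge|\omega_{j'}|/(4c)$ at line 8. Averaging over $j'$ gives $\nu({\uparrow}w)\ge1/(4c)$. Averaging over $w$ gives the bound on $E$.

An imprecise answer reduces $\Phi$ by at least
$$\sum_{j\le j_0}\Phi_j\frac{|U_j\cap{\downarrow}x|}{|U_j|}\ \ge\ \frac{\Phi}{2}\,\mu({\downarrow}x).$$
A precise answer reduces it by at least $\sum_{j\ge j_0}\Phi_j\,\omega_j({\uparrow}x)/|\omega_j|\ge\Phi\,\nu({\uparrow}x)/2$. Line 11 can only increase this reduction. □

LEMMA 5. *Under either rule, SEARCH can return only $p^*$. It does so at the latest on reaching line 13 in the first phase with $c\ge C$.*

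*Proof.* The set $Lo$ contains only imprecise points. So the point called at line 13 is $p^*$ or precedes it, and only $p^*$ can be returned.

Let $j$ points precede $p^*$. The case $j=0$ is immediate, so assume $j\ge1$. Let $M$ be a certificate with $|M|\le c$, and consider the product $\prod_{m\in M}\omega_j(m)$. It starts at 1, and line 12 never changes it, because $M$ consists of imprecise points.

When line 6 updates $\omega_j$, at least one member of $M$ lies above $w$. The product is therefore multiplied by at least $2(1-\frac1{2c})^c\ge1$. Hence $|\omega_j|\ge1$ throughout the phase. At the end of the phase $j$ is inactive, so $U_j=\emptyset$, and line 13 calls $p^*$. □

THEOREM 2. *Suppose that precision is monotone and the oracle is exact. AlgC is deterministic, runs in time polynomial in $n$, and returns $p^*$ after*
$$O\Big(\min\big\{\,C\,\rho(8C)\,d\log k,\ \ Td\log k+\min\{F,\ Cd\log k\}\,\big\}\Big)$$
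*oracle calls. In particular, it makes $O(C\log k)$ calls for $d\le3$, and $O(C\log^{d-3}(2C)\log k)$ calls for each fixed $d\ge4$.*

*Proof.* By Lemma 5, only phases with $c<2C$ occur. Their values of $c$ sum to less than $4C$.

Consider the balanced rule. By Lemma 4 and Definition 2, both $\mu({\downarrow}x)$ and $\nu({\uparrow}x)$ are at least $1/(4c\rho(4c))$. Each call at line 8 therefore multiplies $\Phi$ by at most $1-1/(8c\rho(4c))$. A phase makes at most $2+24c\rho(4c)\ln n$ calls, and the total is $O(C\rho(8C)\log n)$.

Now consider the greedy rule. The distribution $\nu$ is supported outside $Hi$, and the $\nu$-average of $\mu({\downarrow}m)$ is at least $1/(4c)$. Hence $\mu({\downarrow}x)\ge1/(4c)$. We count three kinds of calls.

- *Imprecise answers at line 8.* By Lemma 4 there are at most $1+24c\ln n$ per phase, and so $O(C\log n)$ in all. Each such $x$ belongs to $MaxFalse$, since every point strictly above it lies in $Hi$. It is also new, since $\mu$ is supported outside $Lo$. So there are at most $F$ of these calls.
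- *Precise answers at line 8.* Each yields a new $MinTrue$ point after at most $d\lceil\log(k+1)\rceil$ further calls. They account for $O(Td\log k)$ calls in all.
- *Calls at line 13.* There are $O(\log(2C))=O(d\log k)$ of these. Since $T\ge1$, they are absorbed in the previous bound.

Alternating the two copies costs a factor of two. Theorem 1 gives the stated special cases.

For the running time, note that every call at line 8 enlarges $Lo$ or $Hi$. Line 6 is executed $O(c\log n)$ times per index and phase, with $c<2n$. So there are polynomially many steps, on rational numbers of polynomial length. □

Theorem 1(c) gives the third line of the table in Section 1.

## 5. COMPUTING PRECISION FROM LABELS

In practice, precision is estimated by labeling a random sample of the accepted pairs [2]. The balanced rule does not need to locate the boundary, so it can tolerate arbitrary answers just below $\tau$.

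Assume that $Prec$ is non-decreasing as a real-valued function. Suppose also that we know a margin $\gamma>0$ such that every point listed before $p^*$ has precision at most $\tau-\gamma$. No margin is required elsewhere. Define $C_\gamma$ in the same way as $C$, but allow only certificate members of precision at most $\tau-\gamma$.

COROLLARY 1. *Under these assumptions, with probability at least $1-\delta$, the balanced rule finds $p^*$ using $O(Q\gamma^{-2}\log(Q/\delta))$ labels, where $Q=O(C_\gamma\,\rho(8C_\gamma)\,d\log k)$.*

*Proof.* Answer the $i$th call by labeling $\lceil2\gamma^{-2}\ln(2i^2/\delta)\rceil$ independent uniform samples of the accepted pairs. Report "precise" if the fraction of matches is at least $\tau-\gamma/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every call of precision at least $\tau$ or at most $\tau-\gamma$ is answered correctly.

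On this event, $p^*$ never enters $Lo$, and no point of precision at most $\tau-\gamma$ enters $Hi$. Line 13 rejects every point before $p^*$ and accepts $p^*$. The proof of Lemma 5 therefore applies with $C_\gamma$ in place of $C$. Lemma 4 does not depend on the answers being correct, so the count of calls in Theorem 2 applies as well. □

## 6. LOWER BOUNDS

We describe a hard instance by giving its list and its set of imprecise points. The next lemma shows that such descriptions arise from actual labeled pairs, although possibly from very many of them.

LEMMA 6. *Fix a list of $G$ in which $p$ precedes $q$ whenever $p\prec q$. For every upward-closed set $P$, there is a labeled data set with the following properties. Its recalls decrease strictly along the list and do not depend on $P$. Its precision is $\frac12+\epsilon$ on $P$ and $\frac12-\epsilon$ elsewhere, where $\epsilon=2^{-d-2}$.*

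*Proof.* Place $N(p^j)=2^{n-j}/\epsilon$ pairs at $p^j$. All points strictly above $p$ come later in the list, so $N(p)\le Recall(p)<2N(p)$. Recalls therefore decrease strictly.

Let $\sigma$ be $1$ on $P$ and $-1$ elsewhere. Among the pairs at $p$, label as matches
$$\frac{N(p)}2+\epsilon\sum_{J\subseteq\{1,\dots,d\}}(-1)^{|J|}\,\sigma(p+\mathbf 1_J)\,Recall(p+\mathbf 1_J),$$
omitting terms outside $G$. This number is an integer between 0 and $N(p)$. Summing over ${\uparrow}p$ telescopes to $(\frac12+\epsilon\sigma(p))\,Recall(p)$. □

With $\tau=1/2$, the exact precision on these instances reveals only whether a point is precise. So the theorems of this section also hold for an oracle that returns exact precision values.

Let $\Lambda=\{(j,0,\dots,0):j<k\}$. In each construction we choose a set $A\subseteq\{x:x_1<k\}$. The list begins with ${\downarrow}A\cup\Lambda$ and continues with $(k,0,\dots,0)$, which will be $p^*$. By Lemma 1, the calls with imprecise answers must cover $A$.

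### 6.1 The Factor $d\log k$

THEOREM 3. *Let $d\ge2$, let $c\ge1$ be an integer, and let $k\ge8c$. For every zero-error algorithm, there is an instance with $C\le2c+1$ on which it makes $\Omega(c\,d\log(k/c))$ calls in expectation.*

*Proof.* Put $h=\lfloor d/2\rfloor$, $K=k-1$ and $b=\lfloor K/c\rfloor$. For $1\le i\le h$ and $0\le y<cb$, let $w(i,y)$ have the values $(y,K-y)$ in coordinates $2i-1$ and $2i$, and zero elsewhere. These points form $A$. None of them lies in $\Lambda$.

For each $i$ and each $0\le j<c$, choose $a_{ij}\in\{jb,\dots,(j+1)b-2\}$. Define points $m_j^-$ and $m_j^+$ whose $i$th pairs of coordinates are, respectively,
$$(a_{ij},\,K-jb)\qquad\text{and}\qquad((j+1)b-1,\,K-a_{ij}-1).$$
Any leftover coordinate is zero. The imprecise points are those in $\Lambda$ and those below some $m_j^\pm$. So $C\le2c+1$.

For $jb\le y<(j+1)b$, the point $w(i,y)$ is covered by exactly one of the $m$'s. That point is $m_j^-$ if $y\le a_{ij}$, and $m_j^+$ otherwise. Thus an imprecise call that covers a point of $A$ lies below a unique $m_j^\pm$. Give the call that sign. Then $a_{ij}$ is the largest $y$ in block $j$ for which $w(i,y)$ is covered by a call with sign $-$.

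Fix the algorithm's random bits. Its answers and these signs determine the instance, so at most $4^t$ instances are solved within $t$ calls. There are $(b-1)^{hc}\ge(k/2c)^{hc}$ instances. Hence the average number of calls is $\Omega(hc\log(k/c))$, and averaging over the random bits proves the theorem. □

### 6.2 The Factor $\rho$

We next show that a pair of measures with no balanced query can be used to hide a small certificate.

LEMMA 7. *Let $\mu,\nu$ be nonzero measures supported on $\{x_1<k\}$, with $B(\mu,\nu)\le\beta$. Let $A$ be the support of $\mu$. Suppose that*

- *$\nu({\uparrow}w)\ge u>\beta$ for all $w\in A$;*
- *$\mu({\downarrow}m)\le v$ for all $m$ in the support of $\nu$;*
- *$\lambda\ge1$ and $|A|\exp(-\lambda)\le|\nu|/u$.*

*Then for every zero-error algorithm there is an instance with $C\le12\lambda|\nu|/u$ on which its expected number of calls is at least*
$$\frac{|\mu|}{8\beta(1+\lambda v/u)}.$$

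*Proof.* Let $Z=\{x:x_1<k,\ \mu({\downarrow}x)\le\beta\}$, a downward-closed set. Every $x\notin Z$ has $\nu({\uparrow}x)\le\beta$. Since $u>\beta$, it follows that $A\subseteq Z$. We also have $\Lambda\subseteq Z$, because for $x\in\Lambda$ the set $A\cap{\downarrow}x$ is empty or has a greatest element.

Form a random set $S$ by including each $m$ independently with probability $\min\{1,\lambda\nu(m)/u\}$. Let the imprecise points be $Z\cup{\downarrow}S$.

A point of $A$ is missed by $S$ with probability at most $\exp(-\lambda)$. The set $S$, the missed points of $A$, and the top of $\Lambda$ form a certificate. Since $|\nu|\ge u$, its expected size is at most $3\lambda|\nu|/u$. So $C\le12\lambda|\nu|/u$ with probability at least $3/4$.

A call in $Z$ has a fixed answer and covers $\mu$-mass at most $\beta$. For a call $x\notin Z$, reveal $S\cap{\uparrow}x$, which determines the answer. The points not examined earlier are independent of the history. So this call reveals at most $\lambda\beta/u$ new members of $S$ in expectation. If the answer is imprecise, then $x$ lies below a revealed member, and each member covers mass at most $v$.

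The expected mass covered after $t$ calls is therefore at most $t\beta(1+\lambda v/u)$. Put
$$t_0=\frac{|\mu|}{2\beta(1+\lambda v/u)}.$$
The algorithm must cover all of $A$. By Markov's inequality, it makes more than $t_0$ calls with probability at least $1/2$. With probability at least $1/4$, this happens and $C\le12\lambda|\nu|/u$. So on some instance with such a $C$, the expected number of calls is at least $t_0/4$. □

THEOREM 4. *For all $d$, $k$ and $c\ge2$, every zero-error algorithm has an instance with $C=O(c\log c\log n)$ on which its expected number of calls is*
$$\Omega\!\left(\frac{C\,\rho(c)}{\log^3c\,\log^2n}\right).$$
*Consequently, the competitive ratio of AlgC is within a factor $O((d\log k)^6)$ of the best possible.*

*Proof.* Put $L=\lfloor\log(8c)\rfloor+1$. If $\rho(c)\le256L$, Lemma 1 gives the first statement on any instance with $C=1$. So assume $\rho(c)>256L$. Choose distributions with $E\ge1/c$ and $\beta:=B\le2E/\rho(c)$.

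We first move the supports into $\{x_1<k\}$. If the pairs with $m_1<k$ carry at least half of $E$, restrict both measures to that set. Otherwise, restrict $\nu$ to $m_1=k$ and then set the first coordinate of every point to 0. In both cases $B\le\beta$ still holds. The new value $E_0$ of $E$ satisfies
$$E_0\ge1/(2c),\qquad E_0\ge\beta\rho(c)/4.$$

Define the degree of $w$ to be $\nu({\uparrow}w)$ and the degree of $m$ to be $\mu({\downarrow}m)$. Discard points of degree less than $E_0/4$, which loses at most $E_0/2$. On each side, group the remaining points by degree into intervals $(2^{-i-1},2^{-i}]$. There are at most $L$ groups per side.

For a group $X$ on the $\mu$ side, let $a$ be the upper end of its interval. For a group $Y$ on the $\nu$ side, let $v$ be the upper end of its interval. Summed over all pairs of groups, the quantity $a\mu(X)+v\nu(Y)$ is at most $4LE_0$. Hence some pair of nonempty groups satisfies
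$$E(\mu|_X,\nu|_Y)\ge\frac{a\mu(X)+v\nu(Y)}{8L}.$$

Put $u=a/(16L)$ and $X'=\{w\in X:\nu(Y\cap{\uparrow}w)\ge u\}$. The points of $X\setminus X'$ contribute at most $u\mu(X)$ to the left side, and those of $X'$ contribute at most $a\mu(X')$. Therefore
$$\mu(X')\ge\frac{v\,\nu(Y)}{128L^2u}.$$
Since $a,v\ge E_0/4$, we also have $\beta/v\le16/\rho(c)$ and $\beta/u\le256L/\rho(c)<1$.

Apply Lemma 7 to $\mu|_{X'}$ and $\nu|_Y$ with $\lambda=\ln n$. It gives an instance with $C\le12\lambda\nu(Y)/u=O(cL\lambda)$ on which the expected number of calls is at least
$$\frac{\nu(Y)}{u}\cdot\frac1{1024L^2(\beta/v+\lambda\beta/u)}=\Omega\!\left(\frac{C\rho(c)}{L^3\lambda^2}\right).$$

Finally, $C\le n$ on every instance, so AlgC has competitive ratio $O(\rho(8n)\log n)$. Taking $c=8n$ above shows that every zero-error algorithm has ratio $\Omega(\rho(8n)/\log^5n)$. □

### 6.3 Explicit Bounds

We now use two standard configurations. The first consists of boxes of equal volume, as in Chazelle's range searching bound [8]. The second is a product distribution for set disjointness [3, 17].

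THEOREM 5. *The following hold for every zero-error algorithm.*

*(a) For fixed $d\ge4$ and $h=\lfloor d/2\rfloor$, its competitive ratio is $\Omega\big(\log^{h-1}k/(\log\log k)^{h+1}\big)$ as $k\to\infty$.*

*(b) For $k=2$, large $d$, and $2\le c\le\exp(d/32)$, there is an instance with $C=O(c\,d\log c)$ on which it makes $C\cdot2^{\Omega(\sqrt{d\log c})}$ calls in expectation.*

*Proof.* (a) Put $\ell=\lfloor\log k\rfloor$ and $K=2^\ell-1$. Represent $y\in\{0,\dots,K\}^h$ by the point $w(y)=(y,K\mathbf 1-y)$. Represent a box $\prod_i[a_i,b_i]$ by the point $(b,K\mathbf 1-a)$. Pad with a zero if $d$ is odd. Then $w(y)$ lies below the point of a box exactly when $y$ belongs to the box.

A dyadic box has *shape* $s$ if its side lengths are $2^{\ell-s_i}$. Let $\mu$ be uniform on the points $w(y)$. Let $\nu$ be uniform on the dyadic boxes with $\sum_is_i=\ell$. There are $\binom{\ell+h-1}{h-1}$ such shapes, each with $2^\ell$ boxes. On the two supports, $\nu({\uparrow}w)=\mu({\downarrow}m)=2^{-\ell}$.

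Put $t=\lceil(h-1)\log\ell\rceil$, and suppose that $\mu({\downarrow}x)>2^{-\ell-t}$. The smallest dyadic box containing $\{y:w(y)\preceq x\}$ then has a shape $s'$ with $\sum_is'_i<\ell+t$. A box of $\nu$ above $x$ must contain this box, so its shape satisfies $s\preceq s'$. There are at most $\binom{t+h-1}{h-1}$ such shapes, with one such box each. Hence
$$B(\mu,\nu)\le\beta:=2^{-\ell}/r,\qquad\text{where } r=\Theta\big((\ell/\log\ell)^{h-1}\big).$$

Let $\hat\mu$ be the empirical distribution of $N=\lceil3\ln(2n)/\beta\rceil$ samples from $\mu$. By a Chernoff bound and a union bound, some sample satisfies $\hat\mu({\downarrow}x)\le2\max\{\mu({\downarrow}x),\beta\}$ for all $x$. Then $B(\hat\mu,\nu)\le2\beta$.

Apply Lemma 7 to $\hat\mu$ and $\nu$, with $2\beta$ in place of $\beta$, and with
$$u=2^{-\ell},\qquad v=2^{1-\ell},\qquad \lambda=\ln(N2^{-\ell})=O(\log\log k).$$
We obtain an instance with $C=O(\lambda2^\ell)$ that requires $\Omega(2^\ell r/\lambda)$ calls in expectation. The ratio is $\Omega(r/\lambda^2)$.

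(b) Put $p=\sqrt{(\ln c)/(2d)}$, so $p\le1/8$. On $\{0,1\}^d$, let $\mu$ set each coordinate to 1 with probability $p$, and let $\nu$ set each coordinate to 0 with probability $p$, all independently. Then
$$E=(1-p^2)^d\ge\exp(-2p^2d)=1/c.$$
If $x\in\{0,1\}^d$ has $j$ ones, then $\mu({\downarrow}x)=(1-p)^{d-j}$ and $\nu({\uparrow}x)=(1-p)^j$. Every other $x$ has $\nu({\uparrow}x)=0$. So $B\le\exp(-pd/2)$, and
$$\rho(c)\ge\exp(pd/4)=\exp\big(\sqrt{(d\ln c)/32}\big).$$
Now apply Theorem 4. Its loss of $O(d^5)$ is absorbed in the exponent. □

## 7. RELATED WORK

Earlier work relates to this paper in three ways: it identifies monotone boundaries, it learns matching rules from individual labels, or it measures cost against certificates.

Bounds of the form (1) go back to Gainanov [13] for Boolean functions and to Gunopulos et al. [14] for maximal frequent sets. Ehlers [11] gives the same bound for enumerating a Pareto front on a grid, with lower bounds for that task. Enumeration must query every boundary point, so these methods cannot attain a bound in terms of $C$. Our greedy rule retains their coordinate-wise descent.

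Bellare et al. [4] maximize recall under a precision constraint without assuming monotonicity, through a reduction to active learning for classification error. Tao [19] gives nearly tight label bounds for learning a monotone classifier with small relative error, in terms of the width of the input. Both count labels of individual pairs, and their bounds are not comparable with our counts of precision evaluations.

Comparison with a smallest certificate is familiar from adaptive set intersection [10], top-$k$ aggregation [12], and join processing [1]. Gupta and Manoj [15] find certificates for the value of a monotone function at one input, which is a different notion from ours. Our weight updates adapt those of Littlestone [18], Clarkson [9], and Brönnimann and Goodrich [5]. Choosing a query that helps under either answer is in the tradition of halving algorithms [16]. The quantity $\rho$ is a weighted Zarankiewicz bound for dominance graphs, studied in [6, 7, 17]. What is new here is the search over all prefixes, which turns this bound into a guarantee for constrained optimization, and the converse in Theorem 4.

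## 8. CONCLUSION

Under monotone precision and in any fixed dimension, the best conjunction of thresholds can be found with a number of precision evaluations within a polylogarithmic factor in $k$ of its smallest certificate. In every dimension, the same algorithm retains the guarantee of Arasu, Götz and Kaushik up to a constant factor.

For $d=2,3$, the best competitive ratio is $\Theta(\log k)$. For fixed $d\ge4$, we do not determine the exact power of $\log k$. It lies between $\lfloor d/2\rfloor-1$ and $d-2$, and Theorem 4 ties it, up to an absolute additive constant, to the growth of $\rho$. It also remains open whether similar bounds can be attained without computing over the whole grid.

## 9. REFERENCES

[1] M. Abo Khamis, H. Q. Ngo, C. Ré, and A. Rudra. Joins via geometric resolutions: Worst case and beyond. *ACM Trans. on Database Systems*, 41(4), 2016.

[2] A. Arasu, M. Götz, and R. Kaushik. On active learning of record matching packages. In *Proc. of ACM SIGMOD*, 2010.

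[3] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *Proc. of FOCS*, 1986.

[4] K. Bellare, S. Iyengar, A. Parameswaran, and V. Rastogi. Active sampling for entity matching. In *Proc. of ACM SIGKDD*, 2012.

[5] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.

[6] P. Chalermsook, L. Orgo, and M. Zarsav. On geometric bipartite graphs with asymptotically smallest Zarankiewicz numbers. In *Proc. of Graph Drawing*, 2025. arXiv:2510.20737.

[7] T. M. Chan and S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. In *Proc. of SODA*, 2023. arXiv:2112.14829.

[8] B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM*, 37(2), 1990.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

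[10] E. D. Demaine, A. López-Ortiz, and J. I. Munro. Adaptive set intersections, unions, and differences. In *Proc. of SODA*, 2000.

[11] R. Ehlers. Computing the complete Pareto front. arXiv:1512.05207, 2015.

[12] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Computer and System Sciences*, 66(4), 2003.

[13] D. N. Gainanov. On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Computational Mathematics and Mathematical Physics*, 24(4), 1984.

[14] D. Gunopulos, R. Khardon, H. Mannila, et al. Discovering all most specific sentences. *ACM Trans. on Database Systems*, 28(2), 2003.

[15] M. Gupta and N. S. Manoj. An optimal algorithm for certifying monotone functions. arXiv:2204.01224, 2022.

[16] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proc. of COLT*, 1995.

[17] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

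[18] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[19] Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025.
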